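# Dynamic demand with habit stocks, latent states, and fixed effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies logit demand models with forward-looking consumers whose state variables are unobserved and follow an unknown law of motion. I show that arbitrarily small continuous variation in regular prices and in promotions removes the continuation value. A short panel then identifies the joint distribution of flow payoffs along every purchase history, with heterogeneous discount factors and price beliefs. This answers the question, left open by Aguirregabiria (2022), of whether the Guadagni–Little habit stock model is identified with fixed effects. For any number of products, five periods identify the joint distribution of tastes, initial stocks, habit strength, carry-over rate, and discount factor. Six periods allow counterfactual demand to be estimated at a polynomial rate. With finitely many prices, in contrast, the model is generically not identified in a panel of any length. The method also separates switching costs from Bayesian learning.

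## 1 Introduction

Consumers carry stocks that the researcher does not see, such as loyalty, product knowledge, and inventories. The standard model of loyalty is due to Guadagni and Little (1983). Each brand has a stock that rises with a purchase and decays geometrically. The stock is correlated with tastes, and its value at the start of the sample is unknown. Moreover, a forward-looking consumer values a purchase partly for the stock it creates, and this value depends on her tastes, patience, and beliefs.

Aguirregabiria (2022), building on Aguirregabiria, Gu and Luo (2021), obtains *fixed effects (FE)* identification when the state consists of the last brand purchased and the time since that purchase. His method compares histories that visit the same states, so that continuation values cancel. He leaves open habit stocks, learning, and counterfactuals. The method does not extend to a habit stock, since different histories typically never lead to the same stock.

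I remove the continuation value in another way. The starting point is Aguirregabiria's decomposition of prices into a persistent and a transitory component. A consumer who expected prohibitive prices in the future, but faced an ordinary price today, would reveal her flow payoff. The data contain no such episode. I show, however, that population choice probabilities are analytic in the two price components, whatever the heterogeneity and the dynamics. Their values on a small set of prices therefore determine what would happen in that episode.

The resulting Theorem 1 requires no finite dependence, stationarity, bound on the dimension of the state, or knowledge of the discount factor. The other results are as follows.

- Five periods identify the habit stock model when every parameter except the price coefficient is a fixed effect (Theorem 2).
- Two periods identify mean switching costs under arbitrary Bayesian learning (Corollary).
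- If regular prices are discrete and promotions continuous, some finite panel still identifies the habit stock model (Theorem 3). If both are discrete, generically no panel does (Theorem 4).
- Counterfactuals in the habit stock model can be estimated at a polynomial rate (Theorem 5).
- If lives are finite and payoffs bounded, the response to any announced price path is generically identified without a model of the dynamics (Theorem 6).

These results ask more of prices than Aguirregabiria's do. Utility is linear in price. Fixed effects may depend freely on initial conditions, but not on later price innovations; Section 3.4 shows that this restriction cannot simply be dropped. The arguments also extrapolate, so they rely on the logit component of the shocks.

The closest identification results assume more about the state. Kasahara and Shimotsu (2009) have finitely many types. Hu and Shum (2012) have a scalar latent state and completeness conditions. Bunting (2022) allows multivariate continuous heterogeneity, with observed time-varying states and a known discount factor. Arcidiacono and Miller (2020) use finite dependence to deal with the periods beyond a short panel. The FE results of Aguirregabiria and Carro (2021), Dobronyi, Gu, Kim and Russell (2021), and Dano, Honoré and Weidner (2026) concern observed lags or durations.

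Several ingredients are borrowed. Taber (2000) and Heckman and Navarro (2007) shut down option values using regressors with large support. Honoré and Lewbel (2002) and Williams (2020) use special regressors in dynamic panels. Fox, Kim, Ryan and Bajari (2012) and Bunting (2022) use the smoothness of the logit to avoid large support. What I add is that the continuation value is analytic in the regular price on a domain that does not depend on payoffs or state dynamics. This allows these ideas to be combined with unrestricted latent states.

Section 2 presents the model and Section 3 the identification results. Section 4 deals with estimation and counterfactuals. Section 5 concludes.

## 2 Model

### 2.1 Basics

In each period a consumer chooses $y_t\in\mathcal Y=\{0,1,\dots,J\}$, where $0$ means no purchase. Different pack sizes can be treated as different products. I omit the consumer index. Vectors in $\mathbb R^J$ are given a coordinate $0$ equal to zero. The $j$-th unit vector is $\iota_j$, and $\iota_0=0$.

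The consumer's state $x_t$ lies in an arbitrary measurable space, and the researcher does not observe it. Its permanent components are the consumer's *type*. It may also contain stocks, posterior beliefs, serially correlated tastes, and calendar time. The distribution of $x_1$ is unrestricted.

### 2.2 Utility

In money units, the flow utility of alternative $y$ is
$$u(x_t,y)-p_t(y)+\varepsilon_t(y)/\gamma ,$$
where $p_t$ is the price vector. The price coefficient $\gamma$ and the discount factor $\delta$ are part of the type.

**ASSUMPTION 1.** *(A) The $\varepsilon_t(y)$ are i.i.d. mean-zero type I Extreme Value, independent of prices, of $x_t$, and of the past. (B) Given prices and the history through $t$, the state $x_{t+1}$ has law $K(\cdot|x_t,y_t)$, which the consumer knows. (C) There are constants $\bar\gamma<\infty$ and $\bar\delta<1$, and a finite measurable function $M\ge1$, such that $0<\gamma\le\bar\gamma$, $0\le\delta\le\bar\delta$, and*
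$$|u(x,y)|\le M(x),\qquad \delta\int M(x')K(dx'|x,y)\le\bar\delta M(x).\qquad\blacksquare$$

The researcher knows none of $u,K,M,\bar\gamma,\bar\delta$. The conditions on $M$ only make discounted sums converge. They allow, for instance, payoffs that grow linearly with duration.

**EXAMPLE. Habit stocks.** Let $s_t$ be the vector of stocks, with
$$u(x_t,0)=0,\qquad u(x_t,j)=\alpha(j)+\beta s_t(j),\qquad s_{t+1}=\lambda s_t+\iota_{y_t}.\tag{1}$$
The vector of fixed effects is
$$\theta=(\alpha,s_1,\beta,\lambda,\delta)\in\Theta_0=\mathbb R^J\times[0,\infty)^J\times(0,\infty)\times(0,1)\times[0,1).$$
Its distribution $F$ is arbitrary, except that $\delta$ is bounded away from one. In this model $\gamma$ is common and unknown. Assumption 1(C) holds with $M=C+\beta\|s\|_1$, for a large constant $C$ that depends on the type. $\blacksquare$

### 2.3 Stochastic process for prices

Prices are $p_t=z_t+e_t$, where $z_t$ is the regular price and $e_t$ is a transitory promotion. As in Aguirregabiria (2022), consumers and the researcher observe both components.

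**ASSUMPTION 2.** *Each consumer believes that $z_{t+1}=\rho_{t+1}z_t+\nu_{t+1}$, where $\rho_{t+1}$ is a diagonal matrix with diagonal entries in $(0,1]$. She regards the triples $(\rho_t,\nu_t,e_t)$ as i.i.d., integrable, and independent of her private shocks. Their perceived distribution is part of her type.* $\blacksquare$

This covers autoregressions, random walks, and regular prices that stay unchanged in most weeks. Beliefs need not be correct or common.

**ASSUMPTION 3.** *Conditional on observed initial conditions, such as the market and $z_0$, the price history $(\mathbf z,\mathbf p)=(z_t,p_t)_{t\le T}$ is independent of $x_1$. Its support contains a nonempty open subset of $\mathbb R^{2JT}$.* $\blacksquare$

The open set can be arbitrarily small. Everything below is conditional on the observed initial conditions.

### 2.4 Consumer decision problem

Let $\sigma(a)=\gamma^{-1}\log\sum_{y}e^{\gamma a(y)}$. With $n$ future periods, the value of choice $y$, before its current price and shock, is given by $v^0=u$ and
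$$v^{n+1}(x,z,y)=u(x,y)+\delta\,\mathbb E\big[\sigma\big(v^n(x',z',\cdot)-p'\big)\,\big|\,x,z,y\big].\tag{2}$$

For $k\in\mathcal Y$, let $v^n_k$ solve the same recursion with the relative prices $p'(\cdot)-p'(k)$ in place of $p'$. The difference $v^n_k-v^n$ depends only on $z$ and the type, so it does not affect choices. Since $\sigma$ is 1-Lipschitz in the maximum norm, iterating (2) gives
$$\max_y|v_k^{n+1}-v_k^n|\le\bar\delta^{\,n+1}\Big\{M(x)+\gamma^{-1}\log(J+1)+\mathbb E\max_y\big[p_{t+n+1}(k)-p_{t+n+1}(y)\big]\Big\}.\tag{3}$$
The last term grows at most linearly in $n$, so the values converge. Let $v=\lim v^n$, and define the *index* $w(x,z,j)=v(x,z,j)-v(x,z,0)$. The choice probability $P(y|x,z,p)$ is proportional to $\exp\{\gamma[w(x,z,y)-p(y)]\}$.

For a history $\mathbf y=(y_1,\dots,y_T)$, let $Q_{\mathbf y}$ be the law of $(x_1,\dots,x_T)$ when $x_1$ is drawn from the population and the purchases $\mathbf y$ are *imposed* on everyone. This law does not depend on prices. By Assumptions 1 and 3, the probability of observing $\mathbf y$ given prices is
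$$G_{\mathbf y}(\mathbf z,\mathbf p)=\int\prod_{t=1}^TP(y_t|x_t,z_t,p_t)\,dQ_{\mathbf y}.\tag{4}$$

Equations (2) and (4) define $G_{\mathbf y}$ at all real prices, including negative ones. Outside the support this is only a mathematical extension. Nothing is assumed about actual behavior there.

## 3 Identification

An object is *identified* if it takes the same value in any two populations that satisfy the stated assumptions and generate the same distribution of $(\mathbf y,\mathbf z,\mathbf p)$.

### 3.1 Removing the continuation value

Let $U_k(x,y)$ be the expected discounted sum of $u$ from choosing $y$ now and $k$ in every later period. Define the *committed payoff*
$$m_k(x,j)=U_k(x,j)-U_k(x,0).$$
It involves neither optimization nor price beliefs. If $u(x,0)=0$, then $m_0(x,j)=u(x,j)$ is the flow payoff. For a storable or durable good, $m_0(x,j)$ is the value of one last purchase of $j$.

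**THEOREM 1.** *Under Assumptions 1–3, fix any history $\mathbf y$ and any $k_1,\dots,k_T\in\mathcal Y$. Define the reservation prices*
$$r_t(j)=m_{k_t}(x_t,j)+[\varepsilon_t(j)-\varepsilon_t(0)]/\gamma ,$$
*with states drawn from $Q_{\mathbf y}$ and independent shocks.*

*(i) The joint distribution of $(r_1,\dots,r_T)$ is identified.*

*(ii) If $\gamma$ is common and identified, the joint distribution of $(m_{k_t}(x_t,\cdot))_{t\le T}$ under $Q_{\mathbf y}$ is identified.*

In particular, when $u(x,0)=0$, the data reveal how the same consumers would behave at every price history if they were myopic.

The proof uses two lemmas. The first rests on a sector argument of the kind used for partition functions (Barvinok, 2016). Suppose that $a\in\mathbb C^{J+1}$ has $\gamma|\operatorname{Im}a(y)|\le\pi/4$ for all $y$. The numbers $e^{\gamma a(y)}$ lie in the convex sector of half-angle $\gamma\max_y|\operatorname{Im}a(y)|$, and so does their sum. Hence $\sigma$ is holomorphic at $a$, and
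$$\Big|\sum_ye^{\gamma a(y)}\Big|\ge\frac1{\sqrt2}\sum_y|e^{\gamma a(y)}|,\qquad|\operatorname{Im}\sigma(a)|\le\max_y|\operatorname{Im}a(y)|,\qquad\big|\sigma(a)-\max_y\operatorname{Re}a(y)\big|\le\frac{C_J}\gamma,\tag{5}$$
where $C_J$ depends only on $J$.

**LEMMA 1.** *Let $\eta=\pi(1-\bar\delta)/(4\bar\gamma)$. Each $G_{\mathbf y}$ extends holomorphically to the tube on which every coordinate of $(\mathbf z,\mathbf p)$ has imaginary part in $(-\eta,\eta)$. On this tube, $|G_{\mathbf y}|\le2^{T/2}$.*

*Proof.* I show by induction that $v^n$ is holomorphic in $z$ on the tube, with
$$|\operatorname{Im}v^n|\le\frac{\eta\bar\delta}{1-\bar\delta},\qquad|v^n|\le C_n\,(M(x)+\|z\|),$$
where $C_n$ may depend on the type. This is clear for $n=0$.

Suppose it holds for $n$. If $z$ is in the tube, so are $z'=\rho z+\nu$ and $p'=z'+e$. The argument of $\sigma$ in (2) then has imaginary parts of size at most $\eta/(1-\bar\delta)\le\pi/(4\gamma)$. By (5), the integrand is holomorphic and its imaginary part obeys the same bound. By the last inequality in (5), it is also locally dominated by an integrable function. Taking the expectation preserves holomorphy, and multiplying by $\delta$ gives the claim for $n+1$.

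The functions $e^{iv^n}$ are bounded above and away from zero, uniformly in $n$. By Cauchy's inequalities, the gradients of the $v^n$ are therefore locally uniformly bounded. Since the $v^n$ converge at real points, Vitali's theorem gives a holomorphic limit with the same bound on its imaginary part.

The first inequality in (5) now shows that each factor in (4) is holomorphic and bounded by $\sqrt2$. Neither the tube nor this bound depends on the state. Integrating with respect to $Q_{\mathbf y}$ proves the lemma. $\blacksquare$

Let $\mathcal C_0$ be the set of strictly positive vectors. For $k\ge1$, let $\mathcal C_k$ be the set of strictly negative multiples of $\iota_k$.

**LEMMA 2.** *For all $x$, $z$, and $d\in\mathcal C_k$, we have $w(x,z+Rd,j)\to m_k(x,j)$ as $R\to\infty$.*

*Proof.* Let $U^n_k$ be $U_k$ truncated after $n$ future periods. I claim that $v_k^n(x,z+Rd,y)$ decreases to $U_k^n(x,y)$ as $R\uparrow\infty$, for all $z$ and all $d\in\mathcal C_k$. This is trivial for $n=0$.

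Suppose it holds for $n$. The next regular price is $(\rho z+\nu)+R\rho d$, and $\rho d\in\mathcal C_k$. The relative price of $k$ is zero, and that of every other alternative increases to $+\infty$. So the integrand in the recursion decreases to $U^n_k(x',k)$. Monotone convergence gives the claim for $n+1$.

The right side of (3) is nonincreasing in $R$. Thus $v_k^n$ converges as $n\to\infty$ uniformly in $R\ge0$, and the two limits can be interchanged. Subtracting the value of $y=0$ gives the result. $\blacksquare$

*Proof of Theorem 1.* The data determine the continuous function $G_{\mathbf y}$ on an open set. By Lemma 1 and the identity theorem, they determine it on all of $\mathbb R^{2JT}$.

Fix $\mathbf p$, set $z_t=Rd_t$ with $d_t\in\mathcal C_{k_t}$, and let $R\to\infty$. By Lemma 2 and bounded convergence, $G_{\mathbf y}$ tends to
$$\Pr\big\{r_t(j)-r_t(y_t)\le p_t(j)-p_t(y_t)\ \text{ for all }j\ne y_t\text{ and }t\le T\big\}.$$
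The map $a\mapsto(a(j)-a(y_t))_{j\ne y_t}$ is a linear bijection of $\mathbb R^J$. As $\mathbf p$ varies, the limit is therefore the distribution function of an invertible transformation of $(r_1,\dots,r_T)$. This proves (i).

With common $\gamma$, the noise in $r_t$ is independent of the committed payoffs and independent over time. Its characteristic function is a product of Gamma functions and never vanishes. Dividing by it proves (ii). $\blacksquare$

### 3.2 Dynamic demand with habit stocks

**THEOREM 2.** *In model (1), under Assumptions 1–3 and with $T=5$, the price coefficient $\gamma$ and the joint distribution $F$ of $(\alpha,s_1,\beta,\lambda,\delta)$ are identified, for every $J$.*

*Proof.* Write $a_t=\alpha+\beta s_t$ and $D_t=a_{t+1}(1)-a_t(1)$. A purchase of product 1 raises its stock $n$ periods later by $\lambda^{n-1}$. Therefore
$$m_0(x_t,\cdot)=a_t,\qquad m_1(x_t,1)=a_t(1)+c,\qquad c=\frac{\beta\delta}{1-\delta\lambda}.$$
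Apply Theorem 1 with $(k_1,\dots,k_5)=(0,0,0,0,1)$ to the two histories
$$A=(0,0,1,0,0),\qquad B=(0,1,0,0,0).$$
Under both, $D_1=-\beta(1-\lambda)s_1(1)\le0$.

*Step 1: the price coefficient.* We have $r_2(1)-r_1(1)=D_1+(L_2-L_1)/\gamma$, where $L_1$ and $L_2$ are standard logistic variables independent of each other and of $D_1$. For $\tau>0$, $\mathbb Ee^{\tau D_1}$ lies in $(0,1]$. Hence $\mathbb Ee^{\tau[r_2(1)-r_1(1)]}$ is finite exactly when $\tau<\gamma$. This identifies $\gamma$. Theorem 1(ii) then identifies the law of $(a_1,\dots,a_4,\,a_5(1)+c)$ under $A$ and under $B$.

*Step 2: the fixed effects.* Equation (1) implies
$$D_{t+1}=\lambda D_t+\beta\big(1\{y_{t+1}=1\}-1\{y_t=1\}\big).\tag{6}$$
If $D_1\ne0$, history $A$ gives $\lambda=D_2/D_1$ and $\beta=D_3-\lambda D_2$. If $D_1=0$, history $B$ gives $\beta=D_2$ and $\lambda=1+D_3/D_2$. In either case,
$$s_1=\frac{a_1-a_2}{\beta(1-\lambda)},\qquad\alpha=a_1-\beta s_1 .$$
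These values determine $a_5$. The last observation then gives $c$, and $\delta=c/(\beta+\lambda c)$.

The event $\{D_1=0\}$ is the set of consumers with $s_1(1)=0$ under both histories. History $B$ thus identifies the restriction of $F$ to this set, and history $A$ identifies the restriction to its complement. $\blacksquare$

The distribution $F$ may be discrete, continuous, or mixed. No consumer's initial stock needs to be known, and no dynamic program is solved.

### 3.3 Dynamic demand with learning

Learning and switching costs both make past purchases affect current ones (Erdem and Keane, 1996; Dubé, Hitsch and Rossi, 2010; Osborne, 2011). To separate them, let
$$u(x_t,0)=0,\qquad u(x_t,j)=\mu_t(j)+h_t(j;\mathbf y).$$
Here $\mu_t(j)$ is the posterior expectation of the consumer's match value with product $j$. Priors and signals are arbitrary, and consumers may experiment. The habit term $h_t$ is any function of the initial state and of the purchases before $t$. Assume that $\mu_t$, $h_t$, and $1/\gamma$ are integrable.

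**COROLLARY.** *Under Assumptions 1–3, the mean habit effect $\mathbb E[h_t(j;\mathbf y)-h_t(j;\mathbf y')]$ is identified for all histories $\mathbf y,\mathbf y'$ and all $t\le T$.*

*Proof.* Under any imposed history, $\mu_t(j)$ is a martingale. With all $k_t=0$, the mean of $r_t(j)$ under $Q_{\mathbf y}$ is therefore $\mathbb E\mu_1(j)+\mathbb Eh_t(j;\mathbf y)$. Theorem 1(i) identifies this mean. Subtract the mean under $Q_{\mathbf y'}$. $\blacksquare$

Taking $t=2$, $y_1=j$, and $y_1'=k$ gives the mean cost of switching from $k$ to $j$. Switching costs, price coefficients, and discount factors may all differ across consumers.

### 3.4 Habit stocks with discrete prices

In Aguirregabiria's Hi-Lo example, regular prices follow a Markov chain with discrete support. This subsection replaces Assumptions 2 and 3 with the following.

**ASSUMPTION 4.** *The regular price is a finite Markov chain in which every state can repeat. Given the chain, promotions are independent and bounded, with a law that depends only on the current regular price. Consumers and the researcher know this process. Given $z_0$, prices are independent of $\theta$.* $\blacksquare$

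The next lemma holds under either description of beliefs. In it, stocks may be negative. I write $w_j(s)$ for the index of product $j$ at stock $s$ and a fixed regular price.

**LEMMA 3.** *Consider model (1).*

*(a) Suppose that, for some $k$, all future relative prices $p(y)-p(k)$ are at least $-b$. Then $w$ is real analytic in $(\alpha,s,\beta,\lambda,\delta)$ on $\mathbb R^{2J+1}\times(-1,1)^2$. Each compact subset has a complex neighborhood on which $w$ is holomorphic and bounded. The neighborhood and the bound depend on the price process only through $b$.*

*(b) Suppose that prices are bounded, $\beta>0$, $\lambda\in(0,1)$, and $\delta\in[0,1)$. Then*
$$0\le w_j(s)-\alpha(j)-\beta s(j)\le\frac{\beta\delta}{1-\delta\lambda}.\tag{7}$$
*The middle term tends to the lower bound as $s(j)\to-\infty$, and to the upper bound as $s(j)\to+\infty$.*

*Proof.* (a) Take complex parameters within a small distance $\zeta$ of the compact set, so that $|\delta|,|\lambda|\le\delta_1<1$. Uniformly over future histories, $|u|\le C_0$ and $|\operatorname{Im}u|\le C_0\zeta$.

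Put $C_1=b+C_J/\gamma$ and $C=(C_0+C_1)/(1-\delta_1)$. Suppose that $|v_k^n|\le C$ and $|\operatorname{Im}v_k^n|\le\pi/(4\gamma)$ at every future history. Then (5) gives
$$|v_k^{n+1}|\le C_0+\delta_1(C+C_1)\le C,\qquad|\operatorname{Im}v_k^{n+1}|\le\zeta(C_0+C+C_1)+\frac{\delta_1\pi}{4\gamma}.$$
For small $\zeta$, both bounds therefore hold for all $n$, and every $v_k^n$ is holomorphic. At real parameters the recursion is a contraction, so Vitali's theorem applies.

(b) Let $V(s)$ be the optimal expected utility from next period on, starting from stock $s$. The middle term of (7) is $\delta[V(\lambda s+\iota_j)-V(\lambda s)]$. Adding $\iota_j$ to the stock raises the payoff of any fixed strategy by
$$\beta\,\mathbb E\sum_{n\ge0}(\delta\lambda)^n1\{y_{t+1+n}=j\}.$$
The difference in $V$ lies between the values of this expression under the two optimal strategies. This gives (7). By (7), the probability of choosing $j$ at any fixed future date tends to $0$ as $s(j)\to-\infty$ and to $1$ as $s(j)\to+\infty$. Dominated convergence gives the limits. $\blacksquare$

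**THEOREM 3.** *In model (1), under Assumptions 1 and 4, suppose that at each regular price the support of the promotions has nonempty interior. Let $\Theta\subset\Theta_0$ be a compact box. There is a finite $T^*$, depending only on $\Theta$, $\gamma$, and the price process, such that $T^*$ periods identify $\gamma$ and $F$ among all distributions on $\Theta$.*

*Proof.* Condition on a regular price that stays at $z_0$. By (5), $G_{\mathbf y}$ is analytic in $\mathbf p$. As in Theorem 1, the data determine the joint law of the indices plus logit noise along each imposed history. The indices are bounded, so the range of finite exponential moments identifies $\gamma$. Deconvolution then identifies the law of $(w(s_t))_{t\le T}$. It remains to find a history along which this vector determines $\theta$.

Impose an infinite sequence of purchases that contains every finite sequence as a block. Suppose that $\theta$ and $\tilde\theta$ give the same indices at all dates. Fix distinct integers $n_i\ge0$ and products $j_i$. Consider blocks in which the corresponding purchases follow longer and longer spells without purchases. At the ends of these blocks,
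$$s_t\to\sum_i\lambda^{n_i}\iota_{j_i},\qquad\tilde s_t\to\sum_i\tilde\lambda^{n_i}\iota_{j_i}.\tag{8}$$
So $w$ at the first limit equals $\tilde w$ at the second.

*Step 1: $\lambda=\tilde\lambda$.* The functions $f(a)=w_1(a\iota_1)$ and $\tilde f(a)=\tilde w_1(a\iota_1)$ are analytic, and nonconstant by (7). Choose $n$ so large that $f'(\lambda^n)$ and $\tilde f'(\tilde\lambda^n)$ are nonzero. For all $l>n$,
$$f(\lambda^n+\lambda^l)-f(\lambda^n)=\tilde f(\tilde\lambda^n+\tilde\lambda^l)-\tilde f(\tilde\lambda^n).$$
Hence $(\lambda/\tilde\lambda)^l$ has a finite nonzero limit, and $\lambda=\tilde\lambda$.

*Step 2: the other preference parameters.* An analytic function on $\mathbb R^J$ that vanishes at all points $\sum_j\lambda^{n_j}\iota_j$ with distinct $n_j$ is identically zero. This follows from the identity theorem applied to one coordinate at a time. Thus $w=\tilde w$ on $\mathbb R^J$. By Lemma 3(b), the asymptotes of $w_j$ determine $\beta$, $\alpha(j)$, and $\beta\delta/(1-\delta\lambda)$, and hence $\delta$.

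*Step 3: the initial stock.* Let $\Delta=\tilde s_1-s_1$. Then $w(s_t+\lambda^{t-1}\Delta)-w(s_t)=0$ for all $t$. Divide by $\lambda^{t-1}$ and pass to the limits in (8). The derivative of $w$ in direction $\Delta$ vanishes at these limits, and therefore everywhere. By (7), this forces $\Delta=0$.

*Step 4: finitely many dates suffice.* The ring of germs of real-analytic functions on a compact box is Noetherian (Frisch, 1967). The index differences between $\theta$ and $\tilde\theta$ are analytic on $\Theta\times\Theta$. The ideal they generate is thus generated by those with $t\le T^*$, for some finite $T^*$. If these differences vanish then all do, and Steps 1–3 give $\theta=\tilde\theta$. The first $T^*$ index vectors are therefore a continuous injective function on $\Theta$, and their law determines $F$. $\blacksquare$

If promotions are also discrete, identification fails even when $\beta$ and $\lambda$ are common to all consumers. Call $(\beta,\lambda)$ *generic* if two conditions hold. First, $\lambda$ is transcendental. Second, no nonzero difference between two prices of a product equals $\beta q(\lambda)$ for a polynomial $q$ with coefficients in $\{-1,0,1\}$. With finitely many prices, almost every pair is generic.

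**THEOREM 4.** *In model (1), under Assumptions 1 and 4, suppose that $(z_t,e_t)$ takes finitely many values, each with a different price vector. Let $(\beta,\lambda)$ be common and generic, and let the support of $(\alpha,s_1,\delta)$ have nonempty interior. Then, for every $T$, the identified set for $(\beta,\lambda,\gamma)$ contains a neighborhood of the true value.*

*Proof.* Write $y^t$ and $p^t$ for histories through $t$. Let the vector $g(\alpha,s_1,\delta)$ list a consumer's probabilities $\Pr(y^{t-1},y_t=j\mid p^t)$, for all $t\le T$, all $y^{t-1}$, all $j\ge1$, and all possible $p^t$. The population mean of $g$ determines the distribution of the data. I first show that the coordinates of $g$ and the constant function are linearly independent on any open set.

By Lemma 3(a), a linear relation on an open set also holds at $\delta=0$ for all $(\alpha,s_1)$. There, the probability of choosing $j\ge1$ at date $t$ is
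$$\frac{c(j)X_t(j)}{1+\sum_{l\ge1}c(l)X_t(l)},$$
where
$$X_t(j)=e^{\gamma[\alpha(j)+\beta\lambda^{t-1}s_1(j)]},\qquad c(j)=\exp\Big\{\gamma\Big[\beta\sum_{n<t}\lambda^{t-1-n}1\{y_n=j\}-p_t(j)\Big]\Big\}.$$
Since $\lambda$ is transcendental, distinct monomials in the $X_t(j)$ are exponentials of distinct linear forms in $(\alpha,s_1)$. They are therefore linearly independent, and the relation must hold with the $X_t(j)$ treated as free variables. By genericity, distinct pairs $(y^{t-1},p_t)$ have distinct vectors $c$.

Let $t$ be the last date that has a nonzero coefficient. As a function of $X_t$, the relation is a constant plus one fraction for each pair $(y^{t-1},p_t)$. The denominators are pairwise non-proportional polynomials of degree one, so each must divide its numerator. The numerators are linear without a constant term, so they vanish.

For each $(y^{t-1},p_t,j)$, this leaves a relation among the products $\prod_{n<t}\Pr(y_n|y^{n-1},p_n)$, indexed by $p^{t-1}$. For each $n$, the factors for different $p_n$ are linearly independent functions of $X_n$, again because their denominators differ. Products of such functions in separate variables are linearly independent. So all coefficients at date $t$ vanish, a contradiction.

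The rest is a convexity argument of the kind used by Chamberlain (2010) and Dobronyi et al. (2021). The mean of $g$ lies in the interior of the convex hull of its values on the support. Otherwise a supporting hyperplane would contain $g$ almost surely, and by continuity on an open set. The mean is therefore interior to the convex hull of the values at finitely many types. These values are continuous in $(\beta,\lambda,\gamma)$. For all nearby parameters, some mixture of these types reproduces the data. $\blacksquare$

Thus no sufficient statistic or moment condition can identify the model in this case.

The proof also applies to each price history separately, and then requires only that $\lambda$ be transcendental. It follows that continuous promotions do not help if the researcher allows $F$ to depend freely on them. Indeed, the finite set of types found for one price history works for all nearby histories and parameters. Finitely many such neighborhoods cover the compact set of price histories.

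## 4 Estimation

### 4.1 Estimation of the habit stock model

A limit reached by analytic continuation might suggest logarithmic convergence rates. For averages of analytic functions, the rate is in fact polynomial.

Maintain Assumptions 1–3 in model (1), with $T=6$, and add the following conditions.

- The fixed effects lie in a known compact box $\Theta\subset\Theta_0$ with nonempty interior, and $\gamma$ lies in a known compact subset of $(0,\infty)$.
- Beliefs are common and known. All prices that occur, or that consumers consider possible, lie in a bounded set.
- The sample consists of $N$ i.i.d. purchase and price histories. Prices have a density bounded away from zero on a closed box $\mathcal B\subset\mathbb R^{2JT}$ with nonempty interior.

By Lemma 1, $G_{\mathbf y}$ is Lipschitz on $\mathcal B$. A histogram regression $\hat G_{\mathbf y}$ therefore has uniform error $O_p(N^{-c})$ on $\mathcal B$, for some $c>0$. Let $(\hat\gamma,\hat F)$ minimize, up to $1/N$, the largest distance on $\mathcal B$ between $\hat G_{\mathbf y}$ and the probabilities (4).

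**THEOREM 5.** *For every function $f$ that is real analytic near $\Theta$, there is $\kappa>0$ such that*
$$|\hat\gamma-\gamma|+\Big|\int f\,d\hat F-\int f\,dF\Big|=O_p(N^{-\kappa}).$$

The proof uses two standard facts.

- **(F1)** Let $h$ be holomorphic, with $|h|\le1$, on a connected open set in $\mathbb C^n$ that contains a full-dimensional real box. If $|h|\le\epsilon$ on the box, then $|h|\le\epsilon^\kappa$ on any given compact subset, where $\kappa>0$ depends only on the sets. This is the two-constants theorem (Klimek, 1991).
- **(F2)** A function that is real analytic near a compact subset of a Euclidean space can be approximated on that subset by polynomials of degree $n$ with error at most $Ce^{-cn}$ (Siciak, 1962, 1981).

*Proof.* Suppose that $(\tilde\gamma,\tilde F)$ generates probabilities within $\epsilon$ of the true ones on $\mathcal B$. It suffices to bound both errors by $C\epsilon^\kappa$. Constants change from line to line.

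*Step 1: the price coefficient.* Start from the center of $\mathcal B$ and raise all first-period prices by $\tau$, holding $z_1$ fixed. The probability of no purchase is
$$H(\tau)=\int\big(1+Se^{-\gamma\tau}\big)^{-1}dF,$$
where $S$ is bounded above and away from zero by (7). Define $\tilde H$ likewise. Both functions are holomorphic and bounded on the union of a strip around the real axis and a right half-plane. By (F1), they differ by at most $C\epsilon^\kappa$ on compact subsets.

On the half-plane, $H$ has period $2\pi i/\gamma$. For a large fixed $\tau$, it follows that
$$|\tilde H(\tau+2\pi i/\gamma)-\tilde H(\tau)|\le C\epsilon^\kappa.$$
As a function of $X=e^{-\tilde\gamma\tau}$ near zero, $\tilde H$ has a derivative with real part below a negative constant. Hence $|e^{-2\pi i\tilde\gamma/\gamma}-1|\le C\epsilon^\kappa$. The same holds with $\gamma$ and $\tilde\gamma$ exchanged.

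One of the two ratios lies in $(0,1]$ and is bounded away from zero, so $|\tilde\gamma-\gamma|\le C\epsilon^\kappa$. Since $\sigma$ is Lipschitz in $1/\gamma$, the probabilities on $\mathcal B$ are Lipschitz in $\gamma$. We may therefore assume from now on that $\tilde\gamma=\gamma$.

*Step 2: a finite regular price suffices.* Take $\mathbf y=(0,0,1,1,0,0)$ and $(k_t)=(0,0,0,0,0,1)$. By (6),
$$D_2=\lambda D_1,\qquad D_3=\lambda D_2+\beta,\qquad D_4=\lambda D_3.$$
So $D_1$ and $D_3$ are never both zero, and $\lambda=(D_1D_2+D_3D_4)/(D_1^2+D_3^2)$. Together with the formulas in the proof of Theorem 2, this gives a smooth left inverse of the map from $\theta$ to the committed payoffs.

Set $z_t=z^\circ+Rd_t$, where $z^\circ$ is an observed regular price and $d_t\in\mathcal C_{k_t}$. Future prices relative to $k_t$ are bounded below uniformly in $R\ge0$. By Lemmas 2 and 3(a) and Vitali's theorem, the indices converge to the committed payoffs near $\Theta$, together with their derivatives in $\theta$. For some fixed finite $R$, the indices therefore define an analytic embedding of a neighborhood of $\Theta$. So does the map $\Psi$ with coordinates
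$$\Psi_t(j)=\exp\{\gamma[w(x_t,z_t,j)-w(x_t,z_t,y_t)]\},\qquad j\ne y_t.$$
Using the nearest-point projection onto its image, we can write $f=\varphi\circ\Psi$ on $\Theta$, with $\varphi$ analytic near $\Psi(\Theta)$.

*Step 3: moments.* By Lemma 1 and (F1), at these regular prices the two versions of $G_{\mathbf y}$ differ by at most $C\epsilon^\kappa$ for $\mathbf p$ in a box. In the variables $X_t(j)=e^{-\gamma[p_t(j)-p_t(y_t)]}$,
$$G_{\mathbf y}=\int\prod_t\Big(1+\sum_{j\ne y_t}\Psi_t(j)X_t(j)\Big)^{-1}dF .$$
For a small $c>0$, this function is holomorphic and bounded where all $\operatorname{Re}X_t(j)>-c$. By (F1) again, the two versions differ by at most $C\epsilon^\kappa$ on a polydisc around zero. Their Taylor coefficients are nonzero integer multiples of the moments of $\Psi$. By Cauchy's inequalities, moments of degree at most $n$ differ by at most $C^n\epsilon^\kappa$.

Apply (F2) to $\varphi$ on a finite union of cubes that covers $\Psi(\Theta)$. The approximating polynomials are uniformly bounded on a cube, so the absolute values of their coefficients sum to at most $C^n$. Thus
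$$\Big|\int f\,dF-\int f\,d\tilde F\Big|\le Ce^{-cn}+C^n\epsilon^\kappa .$$
Taking $n$ to be a small multiple of $\log(1/\epsilon)$ completes the proof. $\blacksquare$

### 4.2 Counterfactual experiments

In the habit stock model, a consumer's expected demand at a given date under any bounded price process is analytic in $\theta$, by Lemma 3(a). It is also Lipschitz in $\gamma$. Theorem 5 therefore covers the effect on aggregate demand of a permanent tax, a new promotion policy, or the removal of habits. Theorem 2 identifies the whole distribution of these effects across consumers.

If lives are finite, the response to announced price changes is identified without any model of the dynamics. The proof uses Bohr's (1913) correspondence between Dirichlet series and power series.

**THEOREM 6.** *Modify the model so that every consumer's problem ends between dates $T$ and $\bar T$, where $\bar T$ is finite and unknown. Under Assumptions 1–3, suppose that $\gamma$ is common, and that $u$ and the perceived $\nu_t$ and $e_t$ are uniformly bounded. Suppose also that all consumers believe $\rho_t=\rho I$, for a known transcendental $\rho\in(0,1)$. Let any deterministic sequence of price changes $\tau_1,\tau_2,\ldots\in\mathbb R^J$ be announced at date 1. Then the resulting distribution of purchases in periods $1,\dots,T$ is identified.*

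*Proof.* The indices are bounded at any fixed regular price. The probability of a purchase therefore decays at the exponential rate $\gamma$ in the current price, and Lemma 1 identifies $\gamma$. When comparing two populations, take $\bar T$ to be the larger of their two bounds.

Let $\Gamma_{\mathbf y}(\mathbf p,\mathbf b)$ be the probability (4) under the following expectations. At date $t$, the consumer expects the price at $t+n$ to be $b_{tn}$ plus what it would be if $z_t=0$. The observed probabilities correspond to $b_{tn}=\rho^nz_t$. The counterfactual ones correspond to current prices $p_t+\tau_t$ and $b_{tn}=\rho^nz_t+\tau_{t+n}$. It thus suffices to identify $\Gamma_{\mathbf y}$, which is real analytic everywhere by the induction in Lemma 1.

Fix $\mathbf p$ and put $X_{tn}(j)=e^{-\gamma b_{tn}(j)}$. Each occurrence of $\sigma$ in (2) has the form
$$v(0)+\gamma^{-1}\log\Big(1+\sum_{j\ge1}X_{tn}(j)\,e^{\gamma[v(j)-v(0)-p'(j)]}\Big),$$
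with $p'$ bounded. There are finitely many steps. By backward induction, the values are holomorphic and bounded, with small imaginary parts, on a polydisc around $X=0$ that does not depend on the state. By (5), $\Gamma_{\mathbf y}$ is a convergent power series in $X$ on that polydisc.

Now substitute $b_{tn}=\rho^nz_t$, with all $z_t(j)$ large. The monomial with exponents $l_{tn}(j)$ becomes
$$\exp\Big\{-\gamma\sum_{t,j}z_t(j)\sum_nl_{tn}(j)\rho^n\Big\}.$$
Since $\rho$ is transcendental, different monomials give different exponentials. Their absolutely convergent sum is $G_{\mathbf y}$, which is identified by Lemma 1. Uniqueness of Laplace transforms determines every coefficient. Hence $\Gamma_{\mathbf y}$ is identified for all large $\mathbf b$, and by analyticity everywhere. $\blacksquare$

In linearized models, exact counterfactuals of this kind generally require a separate shock for each horizon (McKay and Wolf, 2023). Here the nonlinear response to one persistent shock per product contains all of them. Theorem 6 concerns identification only, and I make no claim about its statistical precision.

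## 5 Conclusions

Separate variation in regular prices and promotions identifies the payoffs of forward-looking consumers without a model of their latent state. For Guadagni–Little habits, five periods identify the joint distribution of all the individual parameters, including the initial stock and the discount factor. Some continuous price variation is essential, because finitely many prices generically fail to identify even the common parameters.

Several questions remain open. First, I have no explicit bound on the panel length in Theorem 3 or on the exponent in Theorem 5, and the exponent may be small. Second, the results do not cover binary promotions combined with continuous regular prices. Third, inventories are allowed only when their use does not depend on prices given purchases, which excludes unobserved consumption decisions. Finally, price innovations that respond to demand shocks would require instruments.
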